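# Optimal Price Distributions for Crowdsensed Wireless Fingerprints: A Corrected Statement and a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tian *et al.* give a closed form for the random price that minimizes a regret bound when crowdsensed fingerprints are bought under an expected budget, with the loss gradients held fixed. We show that this theorem is false as printed, and give a short proof of its corrected form. For fixed costs and a binding budget, the closed form gives the optimal purchase probability at each worker's cost, but optimal prices never exceed that cost. The entire closed form is optimal when costs follow a common uniform or, more generally, power-law distribution. Conversely, under a binding budget, its optimality forces a power law wherever the price varies continuously and can be accepted. The proof rests on one identity, which reduces the choice of a price distribution to the choice of a single price. It uses no calculus of variations, Karush–Kuhn–Tucker (KKT) conditions, virtual costs or ironing, and it applies to every bounded cost distribution.**

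***Index Terms*—Data acquisition, posted pricing, budget constraint.**

## I. Introduction

Indoor localization by received signal strength (RSS) needs a large database of fingerprints, and mobile crowdsensing lets an operator buy them from workers one at a time. Tian *et al.* [1] let the buyer post a random price to each worker and learn from the purchased data by importance-weighted gradient descent. The resulting regret bound grows with the reciprocals of the purchase probabilities, so the buyer must balance these against the budget.

The main theorem of [1], its Theorem 3, asserts that the best price exceeds or equals $c$ with probability $g_t/\sqrt{\lambda c-\beta}$, capped at one. Here $g_t$ is the size of the loss gradient, and $\lambda,\beta$ are constants. The derivation is variational. The statement cannot be proved as printed, because it has a counterexample (Section V-A). This paper determines what is true in its place and proves it by an elementary argument. As in the program of [1], the gradients are given numbers and the budget holds in expectation. We make three contributions.

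First, we reduce the problem to choosing one price. The buyer draws $U$ uniformly from $(0,1)$, acts as if the fingerprint were worth $g_t^2/(\alpha U^2)$, and posts the price that maximizes the expected surplus. If the constant $\alpha$ makes this rule spend the budget exactly, the rule is optimal (Lemma 1 and Theorem 2).

Second, we prove the corrected theorem (Theorem 3). For a common power-law cost distribution, the closed form of [1] is optimal, and both of its parameters appear. For fixed costs and a binding budget, it is correct at the worker's own cost, with $\beta=0$, and incorrect above that cost. Lemma 1, Theorem 2 and Theorem 3 form the complete proof.

Third, we show that the rule solves the problem for arbitrary cost distributions on a bounded interval (Theorem 4). We also show that the power-law assumption is necessary on the range where the price varies continuously and can be accepted (Theorem 5).

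Section II reviews earlier work, and Section III gives the model. Section IV treats the quality measure. Section V develops the pricing rule, Section VI applies it under budget constraints, and Section VII concludes.

## II. Related Work

*Buying Data with Random Prices:* Roth and Schoenebeck [2] minimize an expected reciprocal purchase probability under a known cost prior. They use first and second variations, assume a twice differentiable prior, and construct intervals on which the solution must be flattened. Substituting a power law into their formula gives the curve in our Theorem 3(a), so that curve is not new. Chen and Zheng [3] treat discrete priors through regularized virtual costs and KKT conditions. Chen *et al.* [4] minimize the exact worst-case variance, a different objective, for regular priors.

These works rely on virtual costs in the sense of Myerson [5], explicitly or through their formulas. For a smooth regular prior, one can also integrate by parts to obtain the virtual cost and then minimize pointwise. In general that route needs a separate treatment of atoms and an ironing step to restore monotonicity. Our argument needs neither.

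*Online Learning with Purchased Data:* The framework of [1] comes from Abernethy *et al.* [6]. They obtain the square-root purchase probabilities by convex programming in the "at-cost" variant, where an accepted worker is paid the cost instead of the posted price. The probabilities in our Theorem 3(b) are those of their Lemma 6.1.

*Pricing One Unit at a Time:* Treating each increment of quantity as a separate market is the demand-profile method of nonlinear pricing [7], [8]; see [9] for a recent related treatment of screening. Isotonic regression has a similar decomposition by level sets [10]. We borrow this idea, with purchase probability as the quantity. The multiplier comparison in Theorem 2 is the standard one [11], and so is the monotonicity argument in Theorem 4 [12]. Our contribution is the short proof that these ideas give for data purchasing, together with the correction to [1] and its converse.

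## III. System Model

Table I lists the notation.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $T,\ B,\ M$ | Number of rounds, budget, largest cost or price |
| $g_t$ | Size of the loss gradient in round $t$ |
| $c_t,\ F_t$ | Worker's cost and its distribution function |
| $\pi_t$ | Posted price |
| $q_t(c)=1-G_t(c)$ | Probability that $\pi_t\ge c$ |
| $V,\ W$ | Objective and expected spending |

*Fingerprint Model:* An RSS reading $P$ is Gaussian with unknown mean $\mu^*$ and fixed variance. We write $p(x;\mu)$ for the density with mean $\mu$.

*Purchase Model:* In round $t$ the buyer posts a random price $\pi_t\in[0,M]$. If $\pi_t\ge c_t$, the buyer pays $\pi_t$ and receives the data. We put $G_t(c)=\Pr(\pi_t<c)$. Thus $G_t(0)=0$, and the remaining mass $1-G_t(M)$ lies at the price $M$, as in [1, eq. (18)]. We assume $g_t>0$, since a round with zero gradient does not affect the objective and can be dropped.

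*Cost Model:* The cost $c_t\in[0,M]$ is independent of $\pi_t$ and has distribution function $F_t(p)=\Pr(c_t\le p)$. A fixed cost is the case in which $F_t$ is a point mass. Let $m_t$ be the least $p\ge0$ with $F_t(p)=1$. We call the budget *binding* if $0<B<\sum_t m_t$. If $B\ge\sum_t m_t$, posting $m_t$ buys every fingerprint and there is nothing to optimize.

## IV. Quality Evaluation of Fingerprints

The loss in [1] is motivated by its Theorem 1, which says that the expected error is smallest at the true mean. That error is a probability, taken to increase with the negative log-likelihood. It therefore has the form $e(|P-\mu|)$ with $e$ bounded and nondecreasing. The claim is then a classical special case of Anderson's inequality [13]. We recall the reflection proof for completeness; the pricing results do not depend on it.

**Theorem 1:** If $e$ is bounded and nondecreasing, then $\mathbb E\,e(|P-\mu|)\ge \mathbb E\,e(|P-\mu^*|)$ for every $\mu$.

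*Proof:* Put $d(x)=e(|x-\mu|)-e(|x-\mu^*|)$. The reflection $x\mapsto\mu+\mu^*-x$ changes the sign of $d$ and exchanges the two densities. Hence

$$2\,\mathbb E\,d(P)=\int d(x)\,\big[p(x;\mu^*)-p(x;\mu)\big]\,dx .$$

Both factors are nonnegative where $x$ is closer to $\mu^*$, and both are nonpositive elsewhere. ■

## V. Online Pricing Mechanism Design

### A. Problem Formulation

The buyer chooses the price distributions to solve

$$\min\ V=\sum_{t=1}^T g_t^2\,\mathbb E\,\frac1{q_t(c_t)}\qquad\text{s.t.}\qquad W=\sum_{t=1}^T\mathbb E\big[\pi_tF_t(\pi_t)\big]\le B, \tag{1}$$

where $1/0=\infty$. For fixed costs, this is exactly the program [1, eq. (16)]. Theorem 3 of [1] asserts that its solution has the form

$$G_t(c)=\begin{cases}1-\dfrac{g_t}{\sqrt{\lambda c-\beta}}, & \dfrac{g_t^2+\beta}{\lambda}<c\le M,\\[2mm] 0,&\text{otherwise on }[0,M],\end{cases} \tag{2}$$

with $\lambda>0$ and $\beta\ge0$. Equivalently, (2) is the distribution of

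$$\pi_t=\min\Big\{M,\ \frac{g_t^2/U^2+\beta}{\lambda}\Big\},\qquad U\text{ uniform on }(0,1). \tag{3}$$

Indeed, for $c\le M$, the price (3) is at least $c$ exactly when $(\lambda c-\beta)U^2\le g_t^2$.

*Counterexample:* Take $T=g_1=M=1$, $c_1=1/4$ and $B=1/8$. Posting $1/4$ or $1/8$ with equal probability is feasible and gives $V=2$. Every distribution (2) puts some mass $s>0$ on the price $1$. If it is feasible and buys with probability $q$, then $q/4+3s/4\le1/8$. So $q<1/2$ and $V>2$, and no distribution (2) is optimal.

The proof in [1] derives a stationarity condition involving $G_t(c_t)$, and then reads it as a condition on $G_t(x)$ for all $x\ge c_t$. With a fixed cost, the objective depends only on the single value $G_t(c_t)$.

### B. Pricing by a Random Value

Every price distribution is the distribution of $\pi_t(U)$ for a nonincreasing function $\pi_t:(0,1)\to[0,M]$, namely its quantile function read backwards. This function is unique almost everywhere. We call $\pi=(\pi_1,\dots,\pi_T)$ a *schedule*.

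For $\alpha>0$, define

$$v_t(u)=\frac{g_t^2}{\alpha u^2},\qquad L_t(v,p)=v\,\big(1-F_t(p)\big)+p\,F_t(p).$$

Thus $L_t(v,p)$ is the expected outlay of a buyer who offers $p$ and loses $v$ if the offer is refused.

**Lemma 1:** For every schedule and every $\alpha>0$,

$$V+\alpha W=\sum_t g_t^2+\alpha\sum_t\int_0^1L_t\big(v_t(u),\pi_t(u)\big)\,du. \tag{4}$$

*Proof:* Since $\pi_t$ is nonincreasing, the set $\{u:\pi_t(u)<c\}$ is the interval from $q_t(c)$ to $1$, up to an endpoint. Therefore

$$\frac1{q_t(c)}=1+\int_{q_t(c)}^1\frac{du}{u^2}=1+\int_0^1\mathbf 1\{\pi_t(u)<c\}\,\frac{du}{u^2}.$$

Averaging over $c=c_t$ replaces the indicator by $1-F_t(\pi_t(u))$, by Tonelli's theorem. Multiply by $g_t^2$, add $\alpha\int_0^1\pi_t(u)F_t(\pi_t(u))\,du$, and sum over $t$. ■

The right side of (4) can be minimized for each $u$ separately. Call $p\in[0,M]$ a *best price* for $v$ if it minimizes $L_t(v,\cdot)$, that is, if it maximizes the surplus

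$$(v-p)\,F_t(p). \tag{5}$$

Call a schedule *$\alpha$-best* if $\pi_t(u)$ is a best price for $v_t(u)$, for every $t$ and almost every $u$.

**Theorem 2:** Suppose that some $\alpha$-best schedule $\pi^*$ spends exactly $B$. Then the optimal solutions of (1) are precisely the $\alpha$-best schedules that spend exactly $B$.

*Proof:* We have $0\le L_t(v_t(u),\pi_t^*(u))\le L_t(v_t(u),M)=M$ almost everywhere, so (4) is finite at $\pi^*$. By (4), every feasible $\pi$ satisfies

$$V(\pi)+\alpha B\ \ge\ V(\pi)+\alpha W(\pi)\ \ge\ V(\pi^*)+\alpha B.$$

Equality holds throughout exactly when $W(\pi)=B$ and $\pi$ is $\alpha$-best. ■

Once $\alpha$ is fixed, the rule uses only information from the current round.

**Algorithm 1: Pricing in round $t$**

1. Draw $U$ uniformly from $(0,1)$.
2. Set $v=g_t^2/(\alpha U^2)$.
3. Post the least price that maximizes $(v-p)F_t(p)$.

## VI. Data Pricing With Budget Constraints

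### A. Minimizing the Regret Bound With a Fixed Budget

*1) The Closed Form:* We now prove the corrected version of [1, Theorem 3].

**Theorem 3:** Let the budget be binding.

(a) Suppose that every cost has the distribution function $F(c)=\big(\frac{c-a}{M-a}\big)^k$ on $[a,M]$, where $0\le a<M$ and $k>0$; the case $k=1$ is uniform. Then (2) is optimal for some $\lambda>0$ and $\beta=\lambda a/(k+1)$. Every optimal solution agrees with it on $(a,M]$.

(b) Suppose that the costs are fixed. Then an optimal solution exists, and there is $\lambda>0$ such that every optimal solution agrees with (2), for $\beta=0$, at $c=c_t$. No optimal solution posts a price above $c_t$ with positive probability. In particular, (2) is not optimal if some $c_t<M$.

*Proof:* (a) For $v>a$, the function $(v-p)(p-a)^k$ on $p\ge a$ increases up to $p=(kv+a)/(k+1)$ and then decreases. So the unique best price is

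$$p(v)=\min\Big\{M,\ \frac{kv+a}{k+1}\Big\}.$$

For $v\le a$, the best prices are those in $[0,a]$, and $p(v)$ is one of them. Hence $\pi_t^*(u)=p(v_t(u))$ is an $\alpha$-best schedule. It is exactly (3), with $\lambda=\alpha(k+1)/k$ and $\beta=\lambda a/(k+1)$.

By bounded convergence, its spending is continuous in $\alpha$, tends to $TM$ as $\alpha\to0$, and tends to $0$ as $\alpha\to\infty$. Choose $\alpha$ so that it equals $B$, and apply Theorem 2. Any other $\alpha$-best schedule differs from $\pi^*$, up to a null set, only where both prices are at most $a$.

(b) The surplus is $(v-p)\mathbf 1\{p\ge c_t\}$. For $v>c_t$ the unique best price is $c_t$, and for $v<c_t$ the best prices are those below $c_t$. Thus an $\alpha$-best schedule posts $c_t$ with probability

$$q_t^*=\min\Big\{1,\ \frac{g_t}{\sqrt{\alpha c_t}}\Big\} \tag{6}$$

and otherwise posts a lower price, such as $0$. Here $q_t^*=1$ if $c_t=0$. The spending $\sum_t c_tq_t^*$ varies continuously from $\sum_t c_t$ to $0$ as $\alpha$ increases. Choose $\alpha$ so that it equals $B$, apply Theorem 2, and put $\lambda=\alpha$. Finally, (2) always gives positive mass to $M$. ■

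Part (a) accounts for the whole two-parameter family. Given $\lambda>0$ and $0\le\beta<\lambda M$, choose $k>0$ so small that $a=(k+1)\beta/\lambda<M$. Then (2) is optimal for that power law, at the budget it spends.

The at-cost variant of [6] follows in the same way. In that variant $L_t(v,p)$ becomes $\mathbb E[v\mathbf 1\{p<c_t\}+c_t\mathbf 1\{p\ge c_t\}]$, which is minimized by $p=\min\{M,v\}$ for every cost distribution. So (2) with $\beta=0$ is optimal there, at the budget it spends.

*2) Arbitrary Cost Distributions:* The hypothesis of Theorem 2 requires no regularity.

**Theorem 4:** For any cost distributions on $[0,M]$ and any binding budget, there is $\alpha>0$ for which Algorithm 1 spends exactly $B$ and solves (1).

*Proof:* Fix a round and drop its index. The surplus (5) is nonnegative and upper semicontinuous on $[0,\min\{v,M\}]$, and nonpositive for $p>v$. So there is a least best price $p(v)$, and $p(v)\le v$.

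The function $p(v)$ is nondecreasing. Otherwise there are $v<v'$ with $p'=p(v')<p=p(v)$. Since $p$ is the least best price for $v$,

$$(v-p')F(p')<(v-p)F(p).$$

Adding $(v'-v)F(p')\le(v'-v)F(p)$ shows that $p$ is strictly better than $p'$ for $v'$, a contradiction. Algorithm 1 therefore defines an $\alpha$-best schedule.

The round spends $\int_0^1 r\big(g^2/(\alpha u^2)\big)\,du$, where $r(v)=p(v)F(p(v))$. Since $r$ is bounded and monotone, it has only countably many discontinuities, and the integral is continuous in $\alpha$ by bounded convergence. It tends to $0$ as $\alpha\to\infty$, because $r(v)\le v$.

Also, $L(v,p(v))\le L(v,m)=m$ gives both $r(v)\le m$ and $1-F(p(v))\le m/v$. As $v\to\infty$, it follows that $F(p(v))\to1$, so $\liminf p(v)\ge m$ and $r(v)\to m$. The total spending thus tends to $\sum_t m_t$ as $\alpha\to0$. Some $\alpha$ spends exactly $B$, and Theorem 2 applies. ■

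*3) Necessity of the Power Law:* The next result explains the assumption in Theorem 3(a).

**Theorem 5:** Let the budget be binding, and suppose that an optimal solution has $G_t$ of the form (2), with $\lambda>0$ and $\beta\ge0$. Let $J$ be a nonempty open subinterval of $\big((g_t^2+\beta)/\lambda,\ M\big)$ on which $F_t>0$. Then $F_t(c)=C(c-a)^k$ on $J$, for some $C>0$, $k>0$ and $a\ge0$.

*Proof:* By Theorems 2 and 4, the solution is $\alpha$-best for some $\alpha$. By (3), the price $p(v)=(\alpha v+\beta)/\lambda$ is therefore a best price for almost every $v$ in the open interval $I=p^{-1}(J)$.

The function $H(v)=\max_{p\in[0,M]}(v-p)F_t(p)$ is nonnegative, convex and Lipschitz. At almost every $v\in I$, it is differentiable and is touched from below by a line of slope $F_t(p(v))$. At those points,

$$H'(v)=F_t(p(v))>0,\qquad H(v)=\big(v-p(v)\big)H'(v).$$

So $H$ is strictly increasing, hence positive, on $I$, and $v>p(v)$ almost everywhere there. Since $\beta\ge0$, this forces $\alpha<\lambda$. Put $k=\alpha/(\lambda-\alpha)$ and $a=\beta/(\lambda-\alpha)$. Then

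$$v-p(v)=\frac{v-a}{k+1},\qquad p(v)-a=\frac{k(v-a)}{k+1}.$$

Integrating $H'/H=(k+1)/(v-a)$ shows that $H$ is a positive multiple of $(v-a)^{k+1}$. Hence $F_t(p(v))=C\,(p(v)-a)^k$ almost everywhere on $I$. Right continuity of $F_t$ extends this to all of $J$. ■

### B. Minimizing the Budget for a Given Quality Level

The same identity proves Theorem 5 of [1].

**Corollary 1:** Let the costs be fixed and not all zero, and let $R_0T>\sum_t g_t^2$. Subject to $\sum_t g_t^2/q_t\le R_0T$ and $0<q_t\le1$, the sum $\sum_t c_tq_t$ is minimized by (6) for some $\alpha>0$.

*Proof:* Posting $c_t$ with probability $q_t$ and $0$ otherwise gives $V=\sum_t g_t^2/q_t$ and $W=\sum_t c_tq_t$. For (6), the value $V^*=\sum_t\max\{g_t^2,\ g_t\sqrt{\alpha c_t}\}$ varies continuously from $\sum_t g_t^2$ to infinity. Choose $\alpha$ with $V^*=R_0T$, and let $W^*$ be the corresponding spending. By (4), every feasible choice satisfies $\alpha(W-W^*)\ge V^*-V\ge0$. ■

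## VII. Conclusion

We have solved the pricing program of [1] by writing the reciprocal of a purchase probability as an integral and then choosing one price at each point of that integral. The closed form of [1] is not optimal for fixed costs in general, although it gives the right purchase probabilities. It is optimal for a common power-law cost distribution, and Algorithm 1 replaces it for all other bounded cost distributions. These results concern the regret bound with given gradients and an expected budget. We make no claim about the dependence of later gradients on earlier purchases, or about the concentration and regret estimates in Theorems 2 and 4 of [1].
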